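# A Direct Proof of the Belief Reduction for Opacity-Enforcing Winning Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic turn-based game on a finite graph, player 1 (P1) must complete a secret task, given by a finite automaton with absorbing accepting states, against player 2 (P2). At the moment of completion, a passive observer must be unable to tell that the task is done. Shi, Kulkarni, Rahmani and Fu showed that P1 can achieve this exactly when he wins a reachability game that tracks the observer's belief. We prove their theorem without auxiliary lemmas. When plays are written as words of actions, the two games have the same strategies, and one identity, that of the classical subset construction, shows that they have the same objective. The equivalence holds for each strategy, randomized or not, and from each history. We also prove directly that, when P1 cannot enforce opacity, P2 has a strategy that exposes every completion of the task. Small examples mark the limits of both statements.

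## I. Introduction

A behavior is opaque when it satisfies a secret but looks, to an observer, like a behavior that does not [1]. Enforcement of opacity has been cast as a game by Maubert *et al.* [2] and by Hélouët *et al.* [3]. Such games are usually solved by tracking the set of states that the observer considers possible. This device is the subset construction of Rabin and Scott [4], which Reif [5] applied to games with imperfect information.

This paper concerns the game of Shi *et al.* [6], in which P1 must accomplish the secret as well as hide it. Their main theorem [6, Thm. 1] reduces this problem to reachability in a belief-augmented arena. Its proof lifts plays to that arena, proves two lemmas on beliefs by induction, classifies plays in a third lemma, and transfers strategies in each direction. The third lemma also relies on the fact that each element of a belief is realized by an observation-equivalent play. We observe that this fact, stated as an equality, is all that is needed. The three lemmas can be dropped, and writing plays as action words removes the lifting and the transfer of strategies.

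We know of no other published proof of this particular theorem, but there are close relatives. The arena of [2] also pairs the true state with a belief, for a safety objective. The theory of uniform strategies [7], [8] handles general objectives about knowledge by passing through a transducer, a powerset arena and a temporal-logic game. For Markov decision processes, Udupa and Fu [9] recognize opaque observations by building a transducer, intersecting two automata and determinizing. Our proof needs no transducer, logic or closure property of automata, and it uses no cited result.

The ingredients are classical, and our contribution is only the shorter route. Identity (2) below is the invariant of the subset construction [4], and the set on its right side is the information set of [8]. The strategy we give P2 is the defensive strategy of Gale and Stewart [10]. We do not simplify the subset construction itself. Example 3 shows that its correctness is a special case of the theorem, so every proof of the theorem establishes at least that much.

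## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Definition 1 (Arena).** An arena is a tuple $G=\langle S,A,T,s_0,\mathcal{AP},L\rangle$. The finite state set $S$ is partitioned into P1's states $S_1$ and P2's states $S_2$. The action set $A$ is finite, $T:S\times A\to S$ is a partial transition function, $s_0$ is the initial state, and $L:S\to 2^{\mathcal{AP}}$ labels states with atomic propositions. An action $a$ is *enabled* at $s$ if $T(s,a)$ is defined. A state with no enabled action is *blocking*.

A *play* is a finite path $s_0a_0s_1\ldots a_{n-1}s_n$ from the initial state. Because $T$ is deterministic, we identify it with its action word $\rho=a_0\ldots a_{n-1}$. Its labeling is $L(\rho)=L(s_0)\ldots L(s_n)$. A *run* from a play $\rho_0$ is a sequence of plays $\rho_0,\ \rho_0a,\ \rho_0aa',\ldots$ that is infinite or ends at a blocking state.

A *strategy* $\pi_i$ of player $i$ assigns a distribution over the enabled actions to each play that ends at a non-blocking state of $S_i$. A run *follows* $(\pi_1,\pi_2)$ if each appended action has positive probability under the strategy of the player who chooses it. The strategy $\pi_1$ *forces* a property from $\rho_0$ if, for every $\pi_2$, every run from $\rho_0$ that follows $(\pi_1,\pi_2)$ has the property.

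**Definition 2 (Winning plays).** P1's goal is given by a complete deterministic finite automaton $\mathcal A=(Q,2^{\mathcal{AP}},\delta,\iota,F)$. A play $\rho$ is *winning* if $\delta(\iota,L(\rho))\in F$.

We keep the standing assumption of [6].

**Assumption 1.** Every state in $F$ is absorbing. Hence every extension of a winning play is winning.

### B. Problem formulation

**Definition 3 (Observations and opacity).** The observer sees each transition through a map $O:S\times A\times S\to\Omega$. A play $\rho$ with $n$ actions thus produces a word $O(\rho)\in\Omega^n$. Let $[\rho]$ be the set of plays $\rho'$ with $O(\rho')=O(\rho)$. A winning play $\rho$ is *opaque* if some play in $[\rho]$ is not winning, and *revealing* otherwise.

In [6], an opacity-enforcing winning strategy is one whose finite outcomes are opaque winning plays, and the point at which an outcome stops is left implicit. The requirement cannot apply to all prefixes, since the empty play is never opaque. One may stop when the goal is first met, or let P1 choose when to stop. We adopt the first rule, and Theorem 1 shows that the second is equivalent.

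**Definition 4.** A strategy $\pi_1$ is *opacity-enforcing winning* from $\rho_0$ if it forces the following: the run contains a winning play, and the first such play is opaque.

**Problem 1.** Given $G$, $\mathcal A$, $O$ and $\rho_0$, characterize the opacity-enforcing winning strategies. If there are none, determine whether P1 can still guarantee an opaque win with positive probability.

## III. Main Results

We first recall the arena of [6, Def. 9], in relational notation. Put
$$X=S\times Q,\qquad X_F=S\times F,\qquad x_0=(s_0,\delta(\iota,L(s_0))).$$
For $x=(s,q)$ and $s'=T(s,a)$, the *product graph* has an edge with action $a$ from $x$ to $x\cdot a=(s',\delta(q,L(s')))$, carrying the label $o(x,a)=O(s,a,s')$. Its paths from $x_0$ are the plays of $G$. The path $\rho$ has label $O(\rho)$, and its endpoint $x_0\cdot\rho$ lies in $X_F$ exactly when $\rho$ is winning.

Write $x\,R_\omega\,y$ if some edge from $x$ to $y$ has label $\omega$, and write $bR_\omega$ for the image of a set $b\subseteq X$ under this relation.

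**Definition 5 (Belief-augmented arena).** The arena $\mathcal G$ has state set $V=X\times 2^X$ and initial state $v_0=(x_0,\{x_0\})$. A state $((s,q),b)$ has the same owner and enabled actions as $s$. The transitions are
$$(x,b)\cdot a=\big(x\cdot a,\ bR_{o(x,a)}\big).\tag{1}$$
The two target sets are
$$\mathcal F=\{(x,b): x\in X_F\},\qquad \mathcal F_O=\{(x,b): x\in X_F,\ b\not\subseteq X_F\}.$$

Owners and enabled actions depend only on $s$. So, with plays written as action words, $G$ and $\mathcal G$ have the same plays, runs and strategies.

**Theorem 1.** *Under Assumption 1, for every play $\rho_0$ and every strategy $\pi_1$, the following are equivalent.*

- *(a) $\pi_1$ is opacity-enforcing winning from $\rho_0$ in $G$.*
- *(b) From $\rho_0$, $\pi_1$ forces the run to contain an opaque winning play.*
- *(c) From $\rho_0$, $\pi_1$ forces a visit to $\mathcal F_O$ in $\mathcal G$.*

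*In particular, P1 has an opacity-enforcing winning strategy in $G$ if and only if he has a sure-winning strategy for reaching $\mathcal F_O$ in $\mathcal G$.*

*Proof.* Let $\rho$ be a play with $O(\rho)=\omega_1\ldots\omega_n$. By (1), the belief after $\rho$ is $\{x_0\}R_{\omega_1}\cdots R_{\omega_n}$. A point $y$ lies in this set exactly when there is a chain
$$x_0\,R_{\omega_1}\,x_1\,R_{\omega_2}\cdots R_{\omega_n}\,x_n=y,$$
that is, when some path from $x_0$ to $y$ has label $O(\rho)$. The paths from $x_0$ with this label are the plays in $[\rho]$. Therefore
$$v_0\cdot\rho=\big(x_0\cdot\rho,\ \{x_0\cdot\rho':\rho'\in[\rho]\}\big).\tag{2}$$
So $v_0\cdot\rho\in\mathcal F_O$ says precisely that $\rho$ is winning and some $\rho'\in[\rho]$ is not. Thus (b) and (c) are the same condition.

Clearly (a) implies (b). Conversely, suppose a run contains an opaque winning play $\rho$, and take a non-winning $\rho'\in[\rho]$. Truncate both to the length of the first winning play of the run. The truncations have the same observation, and that of $\rho'$ is not winning by Assumption 1. Hence the first winning play is opaque. ∎

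The last sentence of the theorem is [6, Thm. 1]. Since (2) concerns individual plays, it also covers any other stopping rule: the selected finite outcomes are all opaque winning plays if and only if they all end in $\mathcal F_O$.

We turn to the second part of Problem 1. Let $W\subseteq V$ be the set of states from which P1 can force a visit to $\mathcal F_O$. A strategy that does so also forces a visit to $\mathcal F\supseteq\mathcal F_O$. By Theorem 1, it is opacity-enforcing winning from any play that leads to its starting state. This is the first case of [6, Thm. 2]. The second case, deduced there from the determinacy of reachability games, can be proved directly.

**Theorem 2.** *P2 has a deterministic memoryless strategy $\pi_2^*$ in $\mathcal G$ with the following property. From any state outside $W$, and against any strategy of P1, every visited state $(x,b)\in\mathcal F$ satisfies $b\subseteq X_F$.*

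*Consequently, if P1 has no opacity-enforcing winning strategy from $\rho_0$, then against $\pi_2^*$ every winning play that arises from $\rho_0$ is revealing, and an opaque win has probability zero.*

*Proof.* Let $v\notin W$ be non-blocking. If P1 owns $v$, no successor of $v$ is in $W$, since otherwise he could move there and then force $\mathcal F_O$. If P2 owns $v$, some successor is outside $W$, since otherwise P1 could force $\mathcal F_O$ after each of her moves. Let $\pi_2^*$ choose such a successor. A run that starts outside $W$ then never enters $W$. As $\mathcal F_O\subseteq W$, the first claim follows.

Under the hypothesis of the second claim, Theorem 1 gives $v_0\cdot\rho_0\notin W$. By (2), the inclusion $b\subseteq X_F$ means that all plays with the current observation are winning. ∎

## IV. Examples

In all three examples the goal is to visit a state $g$.

**Example 1 (P2's choice matters).** Let P2 own all states of the arena
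$$s_0\xrightarrow{a}g,\qquad s_0\xrightarrow{c}u\xrightarrow{e}g,$$
where $g$ is blocking. Give every transition the same observation, so that two plays are equivalent exactly when they have the same length. Both runs reach $g$. The play $a$ is opaque because $c$ is not winning, whereas $ce$ is revealing. Thus P1 is sure to win but $v_0\notin W$, and P2 exposes the secret only by choosing $c$.

The statement of [6, Thm. 2] says that *any* strategy of P2 reveals the secret in this situation. The example shows that it must read *some* strategy, which is what the proof in [6] gives and what Theorem 2 states. Note also that the belief after the non-winning play $c$ meets both $X_F$ and its complement. The first item of [6, Lemma 3] therefore needs the additional condition that the true automaton state is accepting. The set $\mathcal F_O$ includes this condition, so the main theorem is unaffected.

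**Example 2 (Opacity need not persist).** Modify Example 1 by giving all states to P1 and adding a transition $g\xrightarrow{e}t$, with the same observation, to a new blocking state $t$. P1 reaches $\mathcal F_O$ by playing $a$. However, all plays of length at least two are winning, so both maximal plays, $ae$ and $cee$, are revealing. The reduction would therefore be false if opacity were required at the end of every run.

**Example 3 (The theorem contains the subset construction).** Let $N$ be a nondeterministic finite automaton with one initial state and no empty moves. Let $w$ be a word and $\#$ a new letter. Take the graph of $N$ together with a disjoint path labeled $w$. Add new states $s_0,g,z$ and edges labeled $\#$:

- from $s_0$ to the initial state of $N$ and to the start of the path;
- from the end of the path to $g$;
- from each final state of $N$ to $z$.

Give every state to P1, give every edge its own action, and use the labels as observations.

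The only winning play follows the path and is observed as $\#w\#$. It is opaque exactly when $N$ accepts $w$. While $w$ is read along this play, rule (1) updates the part of the belief inside $N$ as the subset automaton of $N$ does. The play therefore ends in $\mathcal F_O$ exactly when the subset automaton accepts $w$. For these arenas, Theorem 1 is the statement of Rabin and Scott [4] that $N$ and its subset automaton accept the same words.

## V. Conclusion and Future Work

For deterministic turn-based arenas, with opacity judged when the goal is completed, the opacity game and the belief-augmented reachability game have the same winning strategies for P1. The proof consists of identity (2) and a truncation argument, and only the latter uses absorbing accepting states. Outside P1's winning region, P2 prevents opaque wins by keeping the run outside that region. This last argument depends on a single player choosing each successor, so it does not settle the questions raised in [6] about positive opacity in concurrent or stochastic games.
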